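\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\de}{\mathrm{d}_\varepsilon}
\newcommand{\rr}{\mathfrak{r}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp limits to the local sparsity of\\ regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider optimal transport with an $L^p$ penalty of strength $\eps$, where $1<p\le2$. If the densities are H\"older continuous and bounded above and below, and the Brenier map is bi-$C^{1,\alpha}$, the interior sections of the support of the optimal plan are known to be comparable to balls of radius $\ell\approx\eps^{1/(d(p-1)+2)}$.

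We determine what remains of this statement on convex supports when the continuity of the densities is dropped. The sections then have diameter $O(\ell^{(1+\alpha)/2})$, and this exponent is optimal in every dimension $d\ge2$, even in the interior. In particular, for every $\alpha<1$ there is a fixed pair of marginals on a ball for which both ball inclusions, the uniform Hessian bound and uniform strong convexity all fail. For $\alpha=1$ the ball inclusions persist up to the boundary. We also find the optimal $L^s$ exponent, $2\le s\le\infty$, for the distance between the sections and the Brenier map.
\end{abstract}

\section{Introduction}

Let $\lambda$ and $\mu$ be probability densities on $\R^d$ with compact supports $\Omega_0$ and $\Omega_1$, and let $T=\nabla\varphi$ be the optimal transport (OT) map between them for the quadratic cost. For $p\in(1,2]$, the regularized problem is
\begin{equation}\label{ROT}\tag{ROT}
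\inf_{\pi}\ \int\frac12|x-y|^2\dd\pi+\frac{\eps}{p-1}\int\Big[\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)^p-1\Big]\dd(\lambda\otimes\mu),
\end{equation}
where $\pi\ll\lambda\otimes\mu$ ranges over couplings of $\lambda$ and $\mu$. Put
\[
m=\frac1{p-1},\qquad \ell=\Big(\frac{p\,\eps}{p-1}\Big)^{\frac1{d(p-1)+2}}.
\]
In terms of the dual potentials $(\varphi_\eps,\psi_\eps)$, the minimizer is $\pi_\eps=\rho_\eps\,\lambda\otimes\mu$, where
\begin{equation}\label{eq:density}
\rho_\eps=\ell^{-d-2m}\,\xi_+^m,\qquad \xi(x,y)=\langle x,y\rangle-\varphi_\eps(x)-\psi_\eps(y).
\end{equation}
Its sparsity is measured by the sections
\[
\mathcal S_x=\{y\in\Omega_1:\xi(x,y)>0\}\quad\text{and}\quad\mathcal T_y=\{x\in\Omega_0:\xi(x,y)>0\}.
\]

Sharp bounds on the sections were first obtained for $p=2$, in dimension one \cite{GN0} and for self-transport \cite{WX}; affine maps $T$ are treated in \cite{NNN}. Using the Hessian bound of \cite{GK}, Gonz\'alez-Sanz, Gvalani and Koch \cite{GGK} proved that
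\begin{equation}\label{eq:balls}
\B(\nabla\varphi_\eps(x),\ell/C)\subset\mathcal S_x\subset\B(\nabla\varphi_\eps(x),C\ell)
\end{equation}
at interior points. They deduced interior strong convexity of $\varphi_\eps$ and the rate $\ell$ for $\nabla\varphi_\eps-T$ in $L^2_{\rm loc}$. Besides upper and lower bounds on the densities, they make two assumptions: $T$ is bi-$C^{1,\alpha}$, and the densities are $C^{0,\alpha}$. Under the same assumptions, Cheng, Koch and Xiao \cite{CKX} reached the boundary of $C^{1,\alpha}$ domains. For $p=2$, $C^{1,\alpha}$ densities and smooth uniformly convex domains, Gonz\'alez-Sanz and Nutz \cite{GN1} proved \eqref{eq:balls} globally, together with the uniform rates $\ell$ for the support and $\ell^2$ for the potentials; see also \cite{GN2}.

The self-transport bound of \cite{WX} needs no continuity of the densities. One might therefore expect the regularity of $T$ alone to give \eqref{eq:balls}. For rough densities and a general regular map, the best estimate we know is the interior bound $\ell^{2/(d+2)}$ on the distance to the graph of $T$ \cite[Corollary~8]{GK}, while the known lower bound is $\ell$ \cite{NNN}.

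We show that this expectation fails, and by how much. For densities bounded above and below on convex supports and a bi-$C^{1,\alpha}$ map, we prove in Theorem~\ref{thm:upper} that
\[
\diam\mathcal S_x\le C\ell^{\frac{1+\alpha}2}.
\]
Our main result, Theorem~\ref{thm:example}, is that this exponent cannot be increased when $d\ge2$ and $\alpha<1$, even for interior points and a fixed pair of marginals. Thus, for $d\geq2$, the inclusions \eqref{eq:balls} extend to all such densities exactly when $\alpha=1$. The same examples show that in this class the $L^2$ rate of \cite{GGK} extends to $L^s$ exactly when $s\le 2(1+\alpha)/(1-\alpha)$.

The examples have three parts. First, $T$ displaces a grid of cells that is too fine for $\pi_\eps$ to resolve. This forces $\pi_\eps$ to carry a current of size almost $\ell^{1+\alpha}$ through a region where $T$ is the identity. Second, the density in that region focuses the current, until it displaces points by almost $\ell^{(1+\alpha)/2}$. Third, both marginals contain the same family of thin, heavy rectangles at the focus. The map $T$ leaves them in place, whereas $\pi_\eps$ moves them onto a uniform background, and this makes $\varphi_\eps$ nearly affine along a segment.

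Several ingredients come from earlier work. The antisymmetric part of the Bregman divergence, the overlap of neighbouring sections and the potential for the conditional mean are used in \cite{GN1}, once the sections are known to have size $\ell$. Here we cannot assume that, and we compare with an auxiliary symmetric problem instead. Testing a coupling against solutions of an elliptic equation is the method of \cite{GMS,GN1}. The focusing density is a smooth version of the singular conductivities of \cite{Kel,PS}, and the rectangles are inspired by Wang's examples for the Monge--Amp\`ere equation \cite{Wang}.

\paragraph{Organization} Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} introduces the symmetric problem and proves two lemmas on planar convex functions. The upper bound and the corollaries are proved in Section~\ref{sec:proofs}. The examples are built in Section~\ref{sec:example}, using a conductivity constructed in Appendix~\ref{app}.

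\section{Notation}\label{sec:notation}

Measures are identified with their densities. We write $|E|$ for the volume of a set, $\B(x,r)$ for an open ball, and $E\Subset F$ if $E$ has compact closure in the interior of $F$. The polar of a convex set $E$ is $E^\circ$, and $U^*$ is the convex conjugate of $U$. For $H\ge0$, we write $y\in\partial_HU(x)$ if
\[
U(x')\ge U(x)+\langle y,x'-x\rangle-H\quad\text{for all }x'.
\]
For closed convex $U$ this is equivalent to $x\in\partial_HU^*(y)$. In the plane, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\phi_r=r^{-2}\phi(\cdot/r)$, where $\phi$ is a fixed smooth, radially nonincreasing probability density supported in $\B(0,1)$. The symbols $\lesssim$, $\gtrsim$, $\approx$ and $O(\cdot)$ refer to small $\ell$ and hide constants independent of $\ell$. We abbreviate
\[
R=\ell^{\frac{1+\alpha}2},\qquad \de(x)=\sup_{y\in\mathcal S_x}|y-T(x)|.
\]

\section{Main results}\label{sec:main}

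Throughout, $p\in(1,2]$ and $\alpha\in(0,1]$. We work under the following assumption.
\begin{itemize}
\item[(A)] The supports $\Omega_0,\Omega_1$ are compact and convex, and on them the densities take values in $[\Lambda^{-1},\Lambda]$. The Brenier potential satisfies $L^{-1}I\le\nabla^2\varphi\le LI$ and $[\nabla^2\varphi]_{C^{0,\alpha}}\le L$ on $\Omega_0$.
\end{itemize}
The condition on $\varphi$ says that $T$ is bi-$C^{1,\alpha}$. Up to a change of $L$, (A) is symmetric in the two marginals. By \emph{the data} we mean $d,p,\alpha,\Omega_0,\Omega_1,\Lambda,L$.

\begin{theorem}[Long interior sections]\label{thm:example}
Let $d\ge2$, $\alpha\in(0,1)$ and $\delta>0$. There exist marginals satisfying {\rm(A)}, with $\Omega_0=\Omega_1$ a ball and $\|T-\mathrm{id}\|_{C^{1,\alpha}}\le\delta$, a set $K_0\Subset\Omega_0$ and a sequence $\eps_j\to0$ such that the following hold for every $\eps=\eps_j$.
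\begin{enumerate}
\item[\rm(i)] There is $x\in K_0$ with $\diam\mathcal S_x\ge\ell^{\frac{1+\alpha}2+\delta}$.
\item[\rm(ii)] There is a nontrivial segment $[x,x']\subset K_0$ with
\[
\langle\nabla\varphi_\eps(x)-\nabla\varphi_\eps(x'),x-x'\rangle\le\ell^{1-\alpha-\delta}|x-x'|^2.
\]
\item[\rm(iii)] We have $|\nabla\varphi_\eps-T|\ge\ell^{\frac{1+\alpha}2+\delta}$ on a subset of $K_0$ of volume at least $\ell^{1+\alpha+\delta}$.
\end{enumerate}
\end{theorem}

The densities in these examples are discontinuous, and $\Lambda$ depends on $\delta$. We make no claim for $\delta=0$. The next result shows that the exponents in (i) and (iii) are the worst possible.

\begin{theorem}[Global upper bound]\label{thm:upper}
Let $d\ge1$ and assume {\rm(A)}. There are $C,\eps_0>0$, depending only on the data, such that for $\eps\le\eps_0$,
\[
\osc_{\Omega_0}(\varphi_\eps-\varphi)+\osc_{\Omega_1}(\psi_\eps-\varphi^*)\le C\ell^{1+\alpha},\qquad \sup_{\Omega_0}\de\le C\ell^{\frac{1+\alpha}2},
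\]
and, for every $s\in[2,\infty]$,
\[
\|\nabla\varphi_\eps-T\|_{L^s(\Omega_0)}\le\|\de\|_{L^s(\Omega_0)}\le C\Big(\ell+\ell^{(1+\alpha)(\frac12+\frac1s)}\Big).
\]
\end{theorem}

\begin{corollary}[Threshold for ball-like sections]\label{cor:balls}
If {\rm(A)} holds with $\alpha=1$, then for small $\eps$ and all $x\in\Omega_0$,
\[
\B(\nabla\varphi_\eps(x),\ell/C)\cap\Omega_1\subset\mathcal S_x\subset\B(\nabla\varphi_\eps(x),C\ell).
\]
In Theorem~\ref{thm:example} with $\delta<(1-\alpha)/2$, on the other hand, the sections in {\rm(i)} satisfy $\diam\mathcal S_x/\ell\to\infty$ and have inradius $o(\ell)$. Moreover, on any neighbourhood of $K_0$ the functions $\varphi_{\eps_j}$ are neither uniformly $C^{1,1}$ nor uniformly strongly convex.
\end{corollary}

\begin{corollary}[Optimal $L^s$ rates]\label{cor:rates}
Let $d\ge2$, $\alpha\in(0,1)$ and $s_*=2(1+\alpha)/(1-\alpha)$. For $2\le s\le s_*$, every pair satisfying {\rm(A)} has $\|\de\|_{L^s(\Omega_0)}\approx\ell$. For $s_*<s\le\infty$, the largest $\theta$ such that $\|\nabla\varphi_\eps-T\|_{L^s(K_0)}\lesssim\ell^\theta$ for all such pairs and all $K_0\Subset\Omega_0$ is
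\[
\theta=(1+\alpha)\Big(\frac12+\frac1s\Big)<1.
\]
The same is true for $\|\de\|_{L^s(K_0)}$.
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{Regularized optimal transport}

The first part of the following proposition is the duality theory of \cite{BEZ,GEN,Nutz}. The second part is \cite[Proposition~4.2]{GGK}.

\begin{proposition}\label{prop:known}
Replace the cost in \eqref{ROT} by any Lipschitz function $c$. The minimizer is unique, and it has a density $\rho=\ell^{-d-2m}(f(x)+g(y)-c(x,y))_+^m$ with $f,g$ continuous and
\begin{equation}\label{eq:system}
\int\rho(x,y)\dd\mu(y)=1=\int\rho(x,y)\dd\lambda(x)\qquad\text{for all }x\in\Omega_0,\ y\in\Omega_1.
\end{equation}
A continuous pair $(f,g)$ solves \eqref{eq:system} if and only if it maximizes the concave dual functional, and every such pair gives the minimizer.

For the quadratic cost and densities bounded above and below on convex supports, $\varphi_\eps$ and $\psi_\eps$ are convex and $C^1$, and
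\begin{equation}\label{eq:gradient}
\nabla\varphi_\eps(x)=\frac{\int_{\mathcal S_x}y\,\xi(x,y)^{m-1}\dd\mu(y)}{\int_{\mathcal S_x}\xi(x,y)^{m-1}\dd\mu(y)},
\end{equation}
with the symmetric formula for $\nabla\psi_\eps$.
\end{proposition}

The second part does not use continuity of the densities; see also \cite[Lemma~10]{GK} and \cite[Proposition~3.1]{CKX}. It implies $|\nabla\varphi_\eps-T|\le\de$. We will also use \eqref{eq:density} and \eqref{eq:system} for marginals with a common mass other than one. Normalizing them only multiplies $\ell$ by a constant.

\subsection{A symmetric comparison problem}

Assume (A). We pull the plan back by $T$, setting
\[
\hat\xi(x,z)=\xi(x,T(z)),\qquad\hat\rho(x,z)=\rho_\eps(x,T(z)),\qquad\hat\pi=\hat\rho\,\lambda\otimes\lambda.
\]
Both marginals of $\hat\pi$ equal $\lambda$. The divergence $D(x,z)=\varphi(x)-\varphi(z)-\langle T(z),x-z\rangle$ has symmetric and antisymmetric parts
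\[
\tilde D(x,z)=\tfrac12\langle T(x)-T(z),x-z\rangle,\qquad A(x,z)=\varphi(x)-\varphi(z)-\tfrac12\langle T(x)+T(z),x-z\rangle.
\]
Both $D$ and $\tilde D$ lie between $\frac1{2L}|x-z|^2$ and $\frac L2|x-z|^2$, and $|\nabla_x\tilde D|\le L|x-z|$. Since $A$ vanishes for quadratic $\varphi$, Taylor's formula gives $|A|\le L|x-z|^{2+\alpha}$.

Apply Proposition~\ref{prop:known} to the marginals $(\lambda,\lambda)$ and the cost $\tilde D$. By symmetry and concavity, the two potentials can be taken equal to one function $f$. Put
\[
\tilde\xi(x,z)=f(x)+f(z)-\tilde D(x,z),\qquad\tilde\rho=\ell^{-d-2m}\tilde\xi_+^m.
\]
With $u=\varphi-\varphi_\eps-f$ and $v=f-(\varphi^*-\psi_\eps)\circ T$, we have
\begin{equation}\label{eq:Xi}
\Xi(x,z):=\hat\xi(x,z)-\tilde\xi(x,z)=u(x)-v(z)-A(x,z).
\end{equation}
Double integrals without an indicated measure are taken against $\lambda\otimes\lambda$.

\begin{lemma}\label{lem:sym}
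There are $K\ge1$ and $c_0\in(0,1)$, depending only on the data, such that the following hold for small $\ell$. Call $(x,z)$ \emph{short} if $|x-z|\le K\ell$ and \emph{long} otherwise.
\begin{enumerate}
\item[\rm(a)] The function $f$ is Lipschitz, with $|f|\le K\ell^2$ and $|\nabla f|\le K\ell$.
\item[\rm(b)] For every $x$ there is $z_x$ such that all pairs of $\Omega_0^2$ in $\B(x,c_0\ell)\times\B(z_x,c_0\ell)$ belong to $\mathcal N:=\{\tilde\xi\ge c_0\ell^2\}$.
\item[\rm(c)] On long pairs $\tilde\rho=0$. On long pairs with $\hat\rho>0$, both $\Xi(x,z)$ and $u(x)-v(z)$ are at least $c_0|x-z|^2$.
\end{enumerate}
There is also a local version. Let $O'\Subset O\Subset\Omega_0$ be fixed open sets, and let the marginals depend on $\ell$, with fixed data. Suppose that $\lambda\le\Lambda'$ on $O$, and that $\lambda(\B(x,t))\ge t^d/\Lambda'$ for all balls in $O$ of radius $t\ge t(\ell)$, where $t(\ell)=o(\ell)$. Then, for small $\ell$, {\rm(a)--(c)} hold for $x,z\in O'$ with constants depending only on $d,p,L,\Lambda'$.
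\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:rowcomp}
f(x')-f(x)\le\sup\{\tilde D(x',z)-\tilde D(x,z):\tilde\xi(x,z)>0\}.
\end{equation}
Otherwise $\tilde\xi(x',\cdot)>\tilde\xi(x,\cdot)$ wherever the latter is positive, contrary to \eqref{eq:system}.

For the global statement let $\Theta=0$. For the local one, which we prove afterwards, let $\Theta\ge0$ be a fixed Lipschitz function that vanishes near $\overline{O'}$ and exceeds twice the global $K$ outside a compact subset of $O$. Let $M^\pm=\max(\pm f-\ell^2\Theta)$ be attained at $x^\pm$. In the local case, the global statement shows that $x^\pm$ lie in that compact set, and that $\Theta$ varies by $o(1)$ across any pair with $\tilde\xi>0$.

For $|z-x^+|\le\ell$ we have $\tilde\xi(x^+,z)\ge M^+-M^--C\ell^2$. Hence \eqref{eq:system} gives $M^+-M^-\le C\ell^2$. Next, if $\tilde\xi(x^-,z)>0$, then
\[
\tilde D(x^-,z)<f(x^-)+f(z)\le M^+-M^-+\ell^2\le C\ell^2,
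\]
so $|z-x^-|\le C\ell$. For such a point $z$, \eqref{eq:rowcomp} now yields $-f(x^-)<f(z)\le f(x^-)+C\ell^2$. Thus $M^-\le C\ell^2$, and then $M^+\le C\ell^2$. This bounds $|f|$ where $\Theta=0$.

In that region, $\tilde\xi>0$ forces $|x-z|\le C\ell$. Then \eqref{eq:rowcomp} gives the Lipschitz bound, and \eqref{eq:system} gives $\max_z\tilde\xi(x,z)\ge c\ell^2$. Together these prove (b). After enlarging $K$, (c) follows from the identities
\[
\Xi=\hat\xi+\tilde D-f(x)-f(z),\qquad u(x)-v(z)=\hat\xi+D-f(x)-f(z).\qedhere
\]
\end{proof}

The difference $\hat\rho-\tilde\rho$ vanishes or has the sign of $\Xi$. Since $m\ge1$ and $\tilde\xi\le2K\ell^2$, we also have, for any fixed $C_1$,
\begin{align}
|\hat\rho-\tilde\rho|&\le C\ell^{-d-2}|\Xi|&&\text{if }|\Xi|\le C_1\ell^2,\label{eq:E1}\\
|\hat\rho-\tilde\rho|&\ge c\,\ell^{-d-2}\min(|\Xi|,\ell^2)&&\text{on }\mathcal N.\label{eq:E2}
\end{align}
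These constants depend only on $m,K,c_0,C_1$, so they too have local versions.

\subsection{Convex analysis in the plane}

In this subsection $U$ is convex and $C^1$ on the closed disc $\overline\B(0,8r)\subset\R^2$, and $U=+\infty$ outside it. We let $\bar\pi$ be a finite measure concentrated on $\{(x,y):y\in\partial_HU(x)\}$.

The first lemma converts an average displacement into a pointwise one. It uses the rotation of Lewy and Minty \cite{Lewy,Minty}, which turns $\det\nabla^2U=1$ into Laplace's equation.

\begin{lemma}\label{lem:lewy}
Let $\ell\le t\le R\le r$ and $H\le C_0\ell^2$. Suppose that $\osc(U-|\cdot|^2/2)\le C_0R^2$ and $|\nabla U-\mathrm{id}|\le C_0R$ on the disc, and that $|x-y|\le C_0R$ holds $\bar\pi$-a.e. Suppose that on $\B(0,7r)$ both marginals of $\bar\pi$ have densities that are at most $C_0$ and within $C_0t^2$ of $1$ in $L^1$. If $R/r$ is small in terms of $C_0$, then for $|x|\le r$,
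\[
\Big|\nabla U(x)-x-\int\phi_r(x')(y-x')\dd\bar\pi(x',y)\Big|\le C(C_0)\Big(t+\frac{\ell r^2}{t^2}+\frac{R^4}{r^3}+\frac{R^2}{r^2}|x|\Big).
\]
\end{lemma}

\begin{proof}
For $|w|<6r$ let
\[
\Phi(w)=\tfrac12\min_x\big(U(x)-\tfrac12|x|^2+|x-w|^2\big).
\]
Then $\osc\Phi\le C_0R^2$. The minimizer is interior and equals $w-\nabla\Phi(w)$, and
\[
\nabla U(w-\nabla\Phi(w))=w+\nabla\Phi(w).
\]
Monotonicity of $\nabla U$ shows that $\nabla\Phi$ is $1$-Lipschitz.

If $y\in\partial_HU(x)$, then $\partial_iU(x-\ell e_i)-H/\ell\le y_i\le\partial_iU(x+\ell e_i)+H/\ell$. The same holds a.e.\ for $U^*$, and both functions are $Cr$-Lipschitz on the disc. Integrating these differences gives
\begin{equation}\label{eq:BV}
\int_{|x|<5r}|y-\nabla U(x)|\dd\bar\pi+\int_{|y|<5r}|x-\nabla U^*(y)|\dd\bar\pi\le C\ell r^2.
\end{equation}
Let $g\in C^1_c(\B(0,4r))$. By the area formula,
\begin{align*}
\int g\det(I-\nabla^2\Phi)&=\int_{|x|<5r}g\Big(\frac{x+\nabla U(x)}2\Big)\dd x,\\
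\int g\det(I+\nabla^2\Phi)&=\int_{|y|<5r}g\Big(\frac{y+\nabla U^*(y)}2\Big)\dd y.
\end{align*}
We compare both right-hand sides with $\int g(\frac{x+y}2)\dd\bar\pi$, using \eqref{eq:BV}. In the plane the two determinants differ by $2\Delta\Phi$, so
\[
\Big|\int g\,\Delta\Phi\Big|\le C\big(t^2\|g\|_\infty+\ell r^2\|\nabla g\|_\infty\big).
\]

Let $\mathcal G$ be the radial solution of $\Delta\mathcal G=\phi_t-\phi_r$ supported in $\overline\B(0,r)$. It satisfies $|\nabla\mathcal G|\le C/t$ and $|\nabla^2\mathcal G|\le C/t^2$, and $(\phi_t-\phi_r)*\nabla\Phi=\nabla\mathcal G*\Delta\Phi$. Writing $\Psi=\phi_r*\nabla\Phi$ and $e=t+\ell r^2/t^2$, we obtain on $\B(0,2r)$ that
\[
|\nabla\Phi-\Psi|\le Ce,\qquad|\Psi|\le CR^2/r,\qquad|\nabla\Psi|\le CR^2/r^2.
\]
For $|x|\le r$ and $w=(x+\nabla U(x))/2$ we have $w-x=\nabla\Phi(w)$. Therefore
\[
\nabla U(x)-x=2\nabla\Phi(w)=2\Psi(x)+O(e+R^4/r^3)=2\nabla\Phi(x)+O(e+R^4/r^3).
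\]
Integrating the last expression against $\phi_r$ and using \eqref{eq:BV}, we see that the integral in the statement is $2\Psi(0)+O(e+R^4/r^3)$. The bound on $\nabla\Psi$ finishes the proof.
\end{proof}

The second lemma produces flat segments. Fix $\kappa=10^{-4}$. Given $\theta\in(0,1)$, set
\[
N=40\,\theta^{-1/2},\qquad\omega=N^{-3},\qquad\Gamma=10N\omega^{-2}.
\]
Given $a_0,b_0>0$ with $a_0+b_0\le r$, put $a_k=\kappa^ka_0$, $b_k=\theta^kb_0$ and
\begin{equation}\label{eq:Q}
Q_k^\pm=\{|x_1\mp a_k/2|\le\omega a_k,\ |x_2|\le\omega b_k\},\qquad Q=\bigcup_{k\ge0}(Q_k^+\cup Q_k^-).
\end{equation}

\begin{lemma}\label{lem:flat}
Suppose that $U$ is even in $x_2$, that the first marginal of $\bar\pi$ is $1+\Gamma\mathbf 1_Q$ on the disc, and that the second marginal equals $1$ on $\B(\nabla U(0),\Gamma(a_0+b_0))$. If $H\le\omega a_kb_k$ and
\begin{equation}\label{eq:flat}
\partial_1U(a_k,0)-\partial_1U(-a_k,0)\le b_k,
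\end{equation}
then \eqref{eq:flat} also holds for $k+1$.
\end{lemma}

\begin{proof}
Subtract the tangent plane at $0$ from $U$ and translate $y$ accordingly. Write $a=a_k$, $b=b_k$ and $U_0=U(\cdot,0)$. Then $U(x)\ge U_0(x_1)\ge0$, and $|U_0'|\le b$ on $[-a,a]$.

\emph{Step 1: a crease at each rectangle.} Suppose that $x\in Q_k^\pm$, $y\in\partial_HU(x)$ and $|y_2|\le2Na$. Testing with the points $(a,0)$ and $(-a,0)$ gives
\[
(\tfrac12-\omega)a|y_1|\le ab+2N\omega ab+H,
\]
so $|y_1|\le4b$. These points $y$ have total mass at most $32Nab$, whereas each $Q_k^\pm$ has mass at least $40Nab$. Hence there are $x^\pm\in Q_k^\pm$ and $y^\pm\in\partial_HU(x^\pm)$ with $|y_2^\pm|>2Na$. Put $t^\pm=x_1^\pm$. By evenness,
\begin{equation}\label{eq:crease}
U(t^\pm,x_2)\ge U_0(t^\pm)+2Na|x_2|-3N\omega ab\qquad\text{for all }x_2.
\end{equation}

\emph{Step 2: flatness between the creases.} Let $l$ be the affine function that agrees with $U_0$ at $t^\pm$. Let $g=\max_{[t^-,t^+]}(l-U_0)\le ab$ be attained at $t_0$. We claim that
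\begin{equation}\label{eq:sag}
g\le(56N^{-2}+160\kappa\theta)\,ab.
\end{equation}
Since $N\omega=N^{-2}$, we may assume $g>20N\omega ab$. Consider the rectangle
\[
Y=\{|y_1-l'|\le g/(4a),\ |y_2|\le Na\},
\]
which has mass $Ng$. Fix $y\in Y$, and note that $|y_1|\le2b$. Every $x$ with $y\in\partial_HU(x)$ lies in the convex set
\[
\mathcal C=\{x:U(x)-\langle y,x\rangle\le U_0(t_0)-y_1t_0+H\}\ni(t_0,0).
\]
We have $U_0(t^\pm)-y_1t^\pm\ge U_0(t_0)-y_1t_0+g/2$. Also,
\[
U(x)-\langle y,x\rangle\ge U_0(t^\pm)-y_1t^\pm-7N\omega ab
\]
on the line $\{x_1=t^\pm\}$ by \eqref{eq:crease}, and on $Q_k^\pm$ because $U(x)\ge U_0(x_1)$. Thus $\mathcal C$ lies between the two lines and misses $Q_j^\pm$ for all $j\le k$.

For $x\in\mathcal C$ we have $U(x)\le6ab+Na|x_2|$. The segment from $x$ to $(a,0)$ crosses the line $\{x_1=t^+\}$ at $\tau x+(1-\tau)(a,0)$ with $\tau\ge1/4$. Convexity and \eqref{eq:crease} then give $U(x)\ge2Na|x_2|-8ab$. Hence $|x_2|\le14b/N$. Comparing the mass of $Y$ with the mass of the points that can be sent to it, we find
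\[
Ng\le\frac{56ab}N+8\Gamma\omega^2\sum_{j>k}a_jb_j\le\frac{56ab}N+160N\kappa\theta\,ab.
\]
This is \eqref{eq:sag}.

Finally, $l-U_0$ is concave with values in $[0,g]$ on $[t^-,t^+]$, so $|l'-U_0'|\le5g/a$ on $[-a/4,a/4]$. Therefore $U_0'(\kappa a)-U_0'(-\kappa a)\le10g/a\le\theta b$.
\end{proof}

\section{Proofs of the upper bound and the corollaries}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: an energy inequality.} Let $\tau=L(K\ell)^{2+\alpha}$, so that $|A|\le\tau$ on short pairs. Let $\mathcal B$ be the set of short pairs with $|u(x)-v(z)|\le2\tau$. By \eqref{eq:Xi} and Lemma~\ref{lem:sym}(c), we have $(\hat\rho-\tilde\rho)(u(x)-v(z))\ge0$ outside $\mathcal B$.

Let $F:\R\to\R$ be nondecreasing and $1$-Lipschitz, and put $F^\sharp(x,z)=F(u(x))-F(v(z))$. The two plans have the same marginals, so $\iint(\hat\rho-\tilde\rho)F^\sharp=0$. With \eqref{eq:E1}, this gives
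\begin{equation}\label{eq:energy}
\iint|\hat\rho-\tilde\rho||F^\sharp|\le2\iint_{\mathcal B}|\hat\rho-\tilde\rho||F^\sharp|\le C\ell^{-2}\tau^2\,\mathcal V_F\le CR^4\,\mathcal V_F.
\end{equation}
Here $\mathcal V_F$ is the volume of the set of $x$ for which $F$ is not constant on $[u(x)-2\tau,u(x)+2\tau]$.

\emph{Step 2: large displacements.} Let $X=\{\de>4LK\ell\}$. For $x\in X$, choose $y_1\in\mathcal S_x$ with $|y_1-T(x)|\ge\de(x)/2$. By concavity, $\xi(x,y_1+\frac18(y-y_1))\ge\frac18\xi(x,y)$ for $y\in\mathcal S_x$. The contracted points are at distance at least $\de(x)/4$ from $T(x)$. Changing variables and using the density bounds, we obtain
\begin{equation}\label{eq:far}
\int_{\{|z-x|\ge\de(x)/(4L)\}}\hat\rho(x,z)\dd\lambda(z)\ge c\qquad(x\in X).
\end{equation}
These pairs are long, so $u(x)-v(z)\ge c\,\de(x)^2$ on those with $\hat\rho>0$. Taking $F=\mathrm{id}$ in \eqref{eq:energy} yields
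\begin{equation}\label{eq:L2}
\int_X\de^2\le CR^4.
\end{equation}

\emph{Step 3: a level-set inequality.} Choose the additive constant in $\varphi_\eps$ so that $0$ is a median of $u$ for Lebesgue measure, and let $M=\|u\|_\infty$. Then $\|v\|_\infty\le M+\tau$. Indeed, if $|v(z)|>M+\tau$, then $(\hat\rho-\tilde\rho)(\cdot,z)$ has one sign and is not identically zero, contrary to \eqref{eq:system}. Lemma~\ref{lem:sym} and \eqref{eq:gradient} now give
\begin{equation}\label{eq:dM}
\de^2\le C(M+\ell^2),\qquad|\nabla u|\le\de+K\ell.
\end{equation}
We will show that $M\le CR^2$, so assume $M\ge R^2\ge\ell^2$. Then $u$ is $C\sqrt M$-Lipschitz and vanishes somewhere. Hence $M\le C$ and
\begin{equation}\label{eq:Vlower}
\mathcal V(t):=|\{|u|>t\}|\ge cM^{d/2}\ge c\,\ell^d\qquad(0\le t\le M/2).
\end{equation}

Fix such a $t$ and $h\in[2\tau,M]$. Take $F(y)=\operatorname{sgn}(y)(|y|-t-h)_+$, so that $\mathcal V_F\le\mathcal V(t)$. Let $g$ be either of the functions $(\pm u-t-2h)_+$.

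On $\mathcal N\setminus\mathcal B$ we have $|\Xi|\ge|F^\sharp|/2$, and on $\mathcal B$ we have $|F^\sharp|\le2\tau$. Thus \eqref{eq:E2} and \eqref{eq:energy} imply
\[
\ell^{-d-2}\iint_{\mathcal N}\min(|F^\sharp|,\ell^2)^2\le CR^4\mathcal V(t).
\]
For every $z$, $|g(x)-g(x')|\le|F^\sharp(x,z)|+|F^\sharp(x',z)|$. Averaging over $z\in\Omega_0\cap\B(z_x,c_0\ell)$ gives
\begin{equation}\label{eq:small}
\ell^{-d-2}\iint_{|x-x'|<c_0\ell}\min(|g(x)-g(x')|,\ell^2)^2\dd x\dd x'\le CR^4\mathcal V(t).
\end{equation}
If $x\in X$ and $g(x)>0$, the pairs contributing to \eqref{eq:far} satisfy $F^\sharp\ge\min(h,c\,\de(x)^2)\ge c(h/M)\de(x)^2$. By \eqref{eq:energy} and \eqref{eq:dM},
\begin{equation}\label{eq:large}
\int_X|\nabla g|^2\le C\frac MhR^4\mathcal V(t).
\end{equation}
Outside $X$ we have $|\nabla g|\le C\ell$. So, for a.e.\ pair with $|x-x'|<c_0\ell$,
\[
|g(x)-g(x')|\le C\min(|g(x)-g(x')|,\ell^2)+\ell\int_0^1(\mathbf 1_X|\nabla g|)(x+\vartheta(x'-x))\dd\vartheta.
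\]
Define $\mathcal D_r=r^{-d-2}\iint_{|x-x'|<r}|g(x)-g(x')|^2\dd x\dd x'$, the integral being over $\Omega_0^2$. Then \eqref{eq:small} and \eqref{eq:large} give $\mathcal D_{c_0\ell}\le C(M/h)R^4\mathcal V(t)$.

Since $\Omega_0$ is convex, dividing segments into $n$ equal parts shows that $\mathcal D_{nr}\le\mathcal D_r$. By \eqref{eq:Vlower}, there is a multiple $r\le C\mathcal V(t)^{1/d}$ of $c_0\ell$ such that, for every $x\in\Omega_0$, the function $g$ vanishes on a subset of $\Omega_0\cap\B(x,r)$ of volume at least $cr^d$. (If $r>\diam\Omega_0$, this uses the choice of the median.) Hence $\int g^2\le Cr^2\mathcal D_r$. Adding the two signs, we arrive at
\[
h^2\,\mathcal V(t+3h)\le C\frac MhR^4\,\mathcal V(t)^{1+2/d}.
\]

\emph{Step 4: De Giorgi iteration.} Put $h_k=2^{-k}M/12$, $t_0=0$ and $t_{k+1}=t_k+3h_k\le M/2$. As long as $h_k\ge2\tau$,
\[
\mathcal V(t_{k+1})\le C\,8^k(R^2/M)^2\,\mathcal V(t_k)^{1+2/d}.
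\]
If $M/R^2$ exceeds a large constant, induction gives $\mathcal V(t_k)\le4^{-dk}|\Omega_0|$. Since $\tau/M\le C\ell$, the iteration continues until $2^{-k}\le C\ell$. Then $\mathcal V(t_k)\le C\ell^{2d}$, which contradicts \eqref{eq:Vlower} for small $\ell$.

Thus $\|u\|_\infty+\|v\|_\infty\le CR^2$, which proves the bound on the potentials. By \eqref{eq:dM}, $\de\le CR$. Interpolation with \eqref{eq:L2} gives $\|\de\|_{L^s(X)}\le CR^{1+2/s}$, and $\de\le C\ell$ outside $X$. \qed

\subsection{Proof of Corollaries~\ref{cor:balls} and~\ref{cor:rates}}

We first check that the height and volume of interior sections do not depend on their shape. The argument is the usual comparison of a convex set with its polar.

\begin{lemma}\label{lem:height}
Assume {\rm(A)} and let $K_0\Subset\Omega_0$. For small $\eps$ and $x\in K_0$,
\[
\max_y\xi(x,y)\approx\ell^2,\qquad|\mathcal S_x|\approx\ell^d,
\]
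with constants depending only on the data and $K_0$. The symmetric statement holds for $\mathcal T_y$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:upper}, all sections used below stay away from the boundaries. We use the identity
\begin{equation}\label{eq:four}
\xi(x,y)+\xi(x',y')-\xi(x,y')-\xi(x',y)=\langle x-x',y-y'\rangle.
\end{equation}
Let $h=\xi(x,y_0)=\max\xi(x,\cdot)$, and consider the convex set $\mathcal K=\{e:\xi(x+e,y_0)\ge h/2\}$. On $\mathcal T_{y_0}$ we have $|\nabla_x\xi(\cdot,y_0)|\le CR$. Hence $\mathcal K\supset\B(0,ch/R)$, and $Y=y_0+\frac h4\mathcal K^\circ$ lies in $\B(y_0,CR)\subset\Omega_1$.

If $y\in Y$ and $x'-x\in n\,\partial\mathcal K$ with $n\ge4$, then concavity and \eqref{eq:four} give $\xi(x',y)\le h-nh/2+nh/4\le0$. Thus $\mu(Y)\le\lambda(x+4\mathcal K)$. By John's lemma $|\mathcal K||\mathcal K^\circ|\ge c$, so $|\mathcal K|\ge ch^{d/2}$. On the other hand, \eqref{eq:system} gives $h^m|\mathcal K|\le C\ell^{d+2m}$. Therefore $h\le H:=C\ell^2$. The same bound holds for $x$ in a neighbourhood of $K_0$.

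Next, choose a centred ellipsoid $E$ and a point $y_1$ with $y_1+2E\subset\mathcal S_x$ and $|E|\ge c|\mathcal S_x|$. For $y\in y_1+E$, $x'\in\mathcal T_y$ and $e\in E$, \eqref{eq:four} gives $\langle x'-x,e\rangle\le2H$. Hence $\mu(y_1+E)\le\lambda(x+2HE^\circ)$, and so $|\mathcal S_x|\le C\ell^d$. Both lower bounds now follow from $\Lambda h^m|\mathcal S_x|\ge\ell^{d+2m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balls}]
Let $\alpha=1$. The outer inclusion follows from $\de\le C\ell$, and the bounds on $u,v,f$ give $\xi\le C\ell^2$ everywhere. As in \cite{GGK}, Jensen's inequality and \eqref{eq:gradient} yield
\[
\xi(x,\nabla\varphi_\eps(x))\ge\frac{\ell^{d+2m}}{\int_{\mathcal S_x}\xi^{m-1}\dd\mu}\ge c\,\ell^2.
\]
Since $|\nabla_y\xi(x,y)|=|x-\nabla\psi_\eps(y)|\le C(\ell+|y-T(x)|)$, the inner inclusion follows.

In Theorem~\ref{thm:example}(i), the sections are convex, have volume $O(\ell^d)$ and satisfy $\diam\mathcal S_x/\ell\to\infty$. Their inradius is therefore $o(\ell)$. By Lemma~\ref{lem:height}, $\mathcal S_x\subset\partial_{C\ell^2}\varphi_\eps(x)$, and a uniform $C^{1,1}$ bound near $K_0$ would give this set diameter $O(\ell)$. Uniform strong convexity is excluded by (ii).
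\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The upper bounds are in Theorem~\ref{thm:upper}. Lemma~\ref{lem:height} gives $\de\gtrsim\ell$ in the interior. Theorem~\ref{thm:example}(iii) gives $\|\nabla\varphi_\eps-T\|_{L^s(K_0)}\ge R^{1+2/s}\ell^{2\delta}$ along a sequence, and $\delta$ is arbitrary.
\end{proof}

\section{Construction of marginals with long sections}\label{sec:example}

We now prove Theorem~\ref{thm:example}. We may assume $\delta\le1/2$, and we fix $\eta=\min(\delta,1-\alpha)/100$.

\subsection{Reduction to a single scale}

Let $\Omega=\overline\B(0,4)\subset\R^d$. Write $x=(x^\flat,x_d)$ with $x^\flat\in\R^{d-1}$, and put $\bar x=(|x^\flat|,x_d)\in\R^2$. Let $\mathcal P=[2,3]\times[-1,1]$ and $K_0=\{x:\bar x\in\mathcal P\}$. We identify a planar set with its preimage under $x\mapsto\bar x$, a planar function $g$ with $g(\bar x)$, and a planar vector field $F$ supported in $\mathcal P$ with $(F_1(\bar x)x^\flat/|x^\flat|,F_2(\bar x))$. This identification commutes with gradients.

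A \emph{configuration} is a pair $(\bar\lambda,\chi)$ of planar functions, even in the second variable, such that $\bar\lambda$ is bounded above and away from zero, $\chi$ is supported in $\mathcal P$, and $\|\chi\|_{C^{2,\alpha}(\Omega)}<\delta$. It defines on $\Omega$
\[
\lambda(x)=\frac{\bar\lambda(\bar x)}{|\mathbb S^{d-2}|\max(|x^\flat|,1)^{d-2}},\qquad\varphi=\tfrac12|\cdot|^2+\chi,\qquad\mu=(\nabla\varphi)_\#\lambda,
\]
where $|\mathbb S^{d-2}|$ is the surface measure and $|\mathbb S^0|=2$. The map $T=\nabla\varphi$ is a diffeomorphism of $\Omega$, and it is optimal because $\varphi$ is convex. Up to normalization of the mass, (A) holds with $L=2$. On any open set where $\chi=0$ we have $\mu=\lambda$. The image of $\lambda$ under $x\mapsto\bar x$ has density $\bar\lambda$ on $\mathcal P$. By uniqueness of the plan and \eqref{eq:gradient}, $\varphi_\eps$ and $\psi_\eps$ depend only on $(|x^\flat|,|x_d|)$.

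\begin{proposition}\label{prop:step}
There is $\Lambda_0=\Lambda_0(d,p,\eta)\geq1$ with the following property. Let $(\bar\lambda_0,\chi_0)$ be a configuration with $\chi_0$ smooth. Let $B\subset\mathcal P$ be a disc, centred on the first axis, on which $\chi_0=0$. For every small $\ell$ there is a configuration $(\bar\lambda,\chi_0+\chi)$ that agrees with the given one outside $B$, with $\chi$ smooth, $\|\chi\|_{C^{2,\alpha}}\lesssim\ell^\eta$ and $\Lambda_0^{-1}\le\bar\lambda\le\Lambda_0$ on $B$, whose solution at scale $\ell$ satisfies:
\begin{enumerate}
\item[\rm(i)] $\diam\mathcal S_x>R\ell^{12\eta}$ for some $x\in K_0$;
\item[\rm(ii)] $\langle\nabla\varphi_\eps(x)-\nabla\varphi_\eps(x'),x-x'\rangle<\ell^{1-\alpha-23\eta}|x-x'|^2$ for some segment $[x,x']\subset K_0$;
\item[\rm(iii)] $|\nabla\varphi_\eps-T|>R\ell^{8\eta}$ on a compact subset of $K_0$ of volume at least $R^2\ell^{6\eta}$.
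\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
For fixed $\ell$, properties (i)--(iii) are stable under small changes of the configuration in $L^1\times C^1$. Indeed, along a convergent sequence of configurations the marginals converge weakly. The potentials are $4$-Lipschitz by \eqref{eq:gradient}, so after normalization they have uniformly convergent subsequences, and each limit solves \eqref{eq:system}. By uniqueness of the plan, $\xi_+$ converges uniformly. By \eqref{eq:gradient} the limit potential is determined up to a constant. It is convex and $C^1$, so $\nabla\varphi_\eps$ converges uniformly on $K_0$.

Start from $(1,0)$ and apply Proposition~\ref{prop:step} successively on disjoint discs $B_j$, at scales $\ell_j\to0$. By choosing first the radius of $B_j$ and then $\ell_j$ small, we can make the $j$th change as small as we like in $L^1\times C^{2,\alpha}$. We can therefore arrange that the limit is a configuration which satisfies (i)--(iii) at every scale $\ell_j$. It has $\Lambda_0^{-1}\le\bar\lambda\le\Lambda_0$. Normalizing the mass multiplies all $\ell_j$ by one constant. Since $23\eta<\delta$, the theorem follows after discarding finitely many $j$.
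\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

We move the planar origin to the centre of $B$, so that $B=\B(0,4\rr)$ and $\bar x$ is measured from this centre. The next lemma is proved in Appendix~\ref{app}. It says that a field $V$ with nonzero circulation, supported far from the origin, is nearly the sum of a gradient, a divergence-free current divided by the density, and a term concentrated at the origin.

\begin{lemma}\label{lem:fields}
There are $\gamma\in(0,\eta]$, constants $C,c>0$ and a smooth function $\nu:\R^2\to[c,C]$, all depending only on $\eta$, with $\nu$ even in $x_2$ and equal to $1$ on $\B(0,8)$, such that the following holds. For every $\rr>0$ and $\beta\in(0,c)$ there is a smooth field $V$, compactly supported in $\{\rr<|x|<3\rr\}$, with these properties.
\begin{enumerate}
\item[\rm(a)] We have $|V|\le C$, $V_1$ is even in $x_2$, and $V_2$ is odd in $x_2$. Along each circle with centre $\rr e_2$ and radius in $[\rr/4,\rr/2]$, the circulation of $V$ is at least $c\rr$ in absolute value.
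\item[\rm(b)] For small $r$ there are $\zeta\in C_c^\infty(\B(0,3\rr))$ and $\zeta^*\in C_c^\infty(\B(0,(1-\beta/2)\rr))$ such that, with $W=\nabla^\perp\zeta^*/\nu(\cdot/r)$ and a constant $c_*>0$ independent of $r$, the field
\[
F_r=\nabla\zeta-W-c_*r^{1-\gamma}\phi_re_1
\]
satisfies $\|V-F_r\|_{L^2}^2\le C\beta\rr^2$.
\item[\rm(c)] Each of the three terms of $F_r$ is $O((r+|x|)^{-1-\gamma})$ and has gradient $O((r+|x|)^{-2-\gamma})$, with constants independent of $r$.
\end{enumerate}
\end{lemma}

\paragraph{The configuration.} We use the scales
\[
\sigma=\ell^{1+\eta},\quad J=R^2\ell^{3\eta},\quad r=R\ell^{-3\eta},\quad b_0=R\ell^{8\eta},\quad t=R\ell^{9\eta},\quad a_0=R\ell^{10\eta}.
\]
Let $Q$ and $\Gamma$ be as in \eqref{eq:Q}, with $\theta=\kappa^{2/\eta}$. Then $Q\subset\B(0,b_0)$ and $|Q|\le a_0b_0=t^2$. Let $S$ be a smooth, odd, $1$-periodic function with $S'=1$ on $[-1/3,1/3]$. Let $G$ be the set of points of $\{\rr<|x|<3\rr\}$ at which $x_1/\sigma$ or $x_2/\sigma$ lies outside $\mathbb Z+[-1/3,1/3]$. For a small $\beta$ to be chosen, define
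\[
\chi(x)=J\sigma\sum_{i=1}^2V_i(x)S(x_i/\sigma),\qquad
\bar\lambda=\begin{cases}\beta&\text{on }G,\\ \nu(\cdot/r)+\Gamma\mathbf 1_Q&\text{on }B\setminus G.\end{cases}
\]

In the rest of the proof, $C$ and $c$ depend only on $d,p,\eta$. Constants hidden in $\lesssim$ and $O(\cdot)$, and the meaning of ``small $\ell$'', may also depend on $\beta$, $B$ and the given configuration. We have $\|\chi\|_{C^{2,\alpha}}\lesssim J\sigma^{-1-\alpha}\le\ell^\eta$, and
\begin{equation}\label{eq:chi}
|\nabla\chi|\le CJ,\qquad\nabla\chi=JV+O(J\sigma)\quad\text{outside }G.
\end{equation}

The data in (A) are independent of $\ell$, so Theorem~\ref{thm:upper} and Lemma~\ref{lem:height} apply uniformly. In particular, $|x-z|\lesssim R=o(r)$ wherever $\hat\rho+\tilde\rho>0$. Every ball of $\R^d$ with radius at least $C\sigma$ has a fixed fraction of its volume outside $G$, and $\sigma=o(\ell)$. So the local version of Lemma~\ref{lem:sym} applies with $O=B$ and $O'=\B(0,7\rr/2)$. Its constants, and those of \eqref{eq:E1} and \eqref{eq:E2} on $O'$, are therefore \emph{independent of $\beta$ and $B$}.

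Define the energy and, for a vector field $F$, the current
\[
\mathcal E=\iint(\hat\rho-\tilde\rho)\,\Xi,\qquad I(F)=\frac12\int\langle F(x)+F(z),x-z\rangle\dd\hat\pi.
\]
The integrand of $\mathcal E$ is nonnegative.

\paragraph{Step 1: the current bounds the energy.} Let $e(x,z)$ be antisymmetric, let $g\ge0$, and put $g^+=g(x)+g(z)$. Suppose that $|e|\le g^+|x-z|$ wherever $\hat\rho+\tilde\rho>0$. If $g$ is supported in $\overline\B(0,3\rr)$, we claim that
\begin{equation}\label{eq:flux}
\Big|\int e\dd\hat\pi\Big|\le\frac18\mathcal E+C\|g\|_{L^2(\lambda)}^2.
\end{equation}
Since $\tilde\rho$ is symmetric, $\int e\dd\hat\pi=\iint e(\hat\rho-\tilde\rho)$. We distinguish four kinds of pairs.
\begin{itemize}
\item On long pairs with $\hat\rho>0$, Lemma~\ref{lem:sym}(c) gives $|e|\le\Xi/8+C(g^+)^2$.
\item Short pairs with $|e|\le|\Xi|/8$ are absorbed by $\mathcal E/8$.
\item On the other short pairs with $g^+\le\ell$, \eqref{eq:E1} gives $|e||\hat\rho-\tilde\rho|\le C\ell^{-d}(g^+)^2$.
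\item On short pairs with $g^+>\ell$, we have $|e|\le K(g^+)^2$.
\end{itemize}
Integrating and using the marginal constraints proves \eqref{eq:flux}. For arbitrary $g$, the same proof gives \eqref{eq:flux} with a constant that depends on the data.

Let $A_0$ be the contribution of $\chi_0$ to $A$. Since $\chi_0$ is smooth, $|A_0|\lesssim|x-z|^3$, so for $e=A_0$ we may take $g$ to be a multiple of $(\de+\ell)^2$. Theorem~\ref{thm:upper} with $s=4$ gives $\|g\|^2_{L^2(\lambda)}\lesssim\ell^4+R^6=o(J^2)$. By \eqref{eq:Xi} and the marginal constraints,
\[
\mathcal E=-\int A\dd\hat\pi=I(\nabla\chi)-\int A_0\dd\hat\pi\le I(\nabla\chi)+\frac18\mathcal E+o(J^2).
\]
Applying \eqref{eq:flux} to $I(\nabla\chi)$ shows that $\mathcal E\lesssim J^2$. Moreover, \eqref{eq:chi}, Lemma~\ref{lem:fields}(b) and $\bar\lambda=\beta$ on $G$ give $\|\nabla\chi-JF_r\|^2_{L^2(\lambda)}\le C\beta\rr^2J^2$. Applying \eqref{eq:flux} to this difference, we obtain
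\begin{equation}\label{eq:Eupper}
\tfrac34\mathcal E\le J\,I(F_r)+C\beta\rr^2J^2.
\end{equation}

\paragraph{Step 2: the circulation forces energy.} We show that
\begin{equation}\label{eq:Elower}
\mathcal E\ge c\,\rr^2J^2.
\end{equation}
Place one of the circles of Lemma~\ref{lem:fields}(a) in a half-plane $\{x^\flat/|x^\flat|=\text{const}\}$ of $\R^d$. Mark equally spaced points $x_1,\dots,x_n$ on it, indexed cyclically, with spacing between $c_0\ell/4$ and $c_0\ell/2$. Let $X_i$ and $Z_i$ be independent uniform random points of $\B(x_i,c_0\ell/2)\setminus G$ and $\B(z_{x_i},c_0\ell)\setminus G$. The pairs $(X_i,Z_i)$ and $(X_{i+1},Z_i)$ lie in $\mathcal N':=\mathcal N\cap(O'\times O')$, and their laws have density at most $C\ell^{-2d}$ with respect to $\lambda\otimes\lambda$.

On these pairs $A_0=0$. By \eqref{eq:Xi} and \eqref{eq:chi},
\begin{multline*}
\Xi(X_{i+1},Z_i)-\Xi(X_i,Z_i)\\=(u-\chi)(X_{i+1})-(u-\chi)(X_i)+J\langle V(x_i),X_{i+1}-X_i\rangle+O(J\ell^2).
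\end{multline*}
When we sum over $i$, the terms in $u-\chi$ cancel. Summation by parts shows that $\sum_i\langle V(x_i),X_{i+1}-X_i\rangle$ differs from the circulation of $V$ by $O(\ell)$. Taking expectations, we find that the integral of $|\Xi|$ over the pairs of $\mathcal N'$ whose first point is within $\ell$ of the circle is at least $c\,\rr J\ell^{2d}$.

By varying the radius and the half-plane, we obtain at least $c\,\rr\ell^{1-d}$ circles with disjoint $\ell$-neighbourhoods. Hence
\[
\iint_{\mathcal N'}|\Xi|\ge c\,\rr^2J\ell^{d+1},\qquad\text{while}\qquad(\lambda\otimes\lambda)(\mathcal N')\le C\rr^2\ell^d.
\]
At least half of this integral therefore comes from pairs with $|\Xi|\ge cJ\ell$. Since $J\le\ell$, \eqref{eq:E2} gives $|\hat\rho-\tilde\rho|\ge cJ\ell^{-d-1}$ on those pairs. This proves \eqref{eq:Elower}.

We now fix $\beta=\beta(d,p,\eta)$ so small that \eqref{eq:Eupper} and \eqref{eq:Elower} imply
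\begin{equation}\label{eq:current}
I(F_r)\ge c\,\rr^2J.
\end{equation}
This choice also fixes $\Lambda_0$.

\paragraph{Step 3: the current passes through the centre.} By Lemma~\ref{lem:sym}(c), the integral of $|x-z|^2$ over long pairs with respect to $\hat\pi$ is $O(\mathcal E)=O(J^2)$. Since $r^{-\gamma}\le\ell^{-\eta}$,
\[
\mathcal R:=\int\frac{|x-z|^2}{(r+|\bar x|)^{2+\gamma}}\dd\hat\pi\lesssim\ell^2r^{-\gamma}+J^2r^{-2-\gamma}\le J(\ell^{1-\alpha-4\eta}+\ell^{8\eta})=o(J).
\]
We evaluate the three terms of $I(F_r)$. By Lemma~\ref{lem:fields}(c) and $|x-z|=o(r)$, all Taylor remainders below are $O(\mathcal R)$.

First, $\int(\zeta(x)-\zeta(z))\dd\hat\pi=0$, so $I(\nabla\zeta)=O(\mathcal R)$.

Second, $T$ is the identity near the support of $W$, so $I(W)=-\int\langle W(x),y-x\rangle\dd\pi_\eps+O(\mathcal R)$. As observed in \cite{GN1} for $p=2$, the mean displacement is a gradient. Indeed, differentiation under the integral gives
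\[
\int(y-x)\rho_\eps(x,y)\dd\mu(y)=\nabla P(x),\qquad P=\varphi_\eps-\frac{|\cdot|^2}2+\frac{\ell^{-d-2m}}{m+1}\int\xi(\cdot,y)_+^{m+1}\dd\mu(y).
\]
The function $P$ depends only on $\bar x$, and $|\nabla P|\lesssim R$ on $Q$. In the plane, $\bar\lambda W=\nabla^\perp\zeta^*+\Gamma\mathbf 1_QW$, and $\nabla^\perp\zeta^*$ is orthogonal to gradients. Therefore
\[
|I(W)|\lesssim Rr^{-1-\gamma}t^2+\mathcal R=o(J).
\]

Only the third term is left to account for \eqref{eq:current}. Let $\bar\pi$ be the image of $\pi_\eps$ under $(x,y)\mapsto(\bar x,\bar y)$. On $K_0$ we have $\langle x^\flat/|x^\flat|,y^\flat-x^\flat\rangle=\bar y_1-\bar x_1+O(|x-y|^2)$. We conclude that
\begin{equation}\label{eq:drift}
\int\phi_r(x)(y_1-x_1)\dd\bar\pi(x,y)\gtrsim Jr^{\gamma-1}\ge R\ell^{7\eta}.
\end{equation}
The same holds with $\phi_r(y)$ in place of $\phi_r(x)$, since this changes the integral by $O(r^{\gamma-1}\mathcal R)$.

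\paragraph{Step 4: the displacement creates long sections.} Let $x_*=|x_*|e_1\in\R^d$ be the point with $\bar x_*=0$ on the positive first axis. On $\overline\B(0,8r)\subset\R^2$ define
\[
U(w)=\varphi_\eps(x_*+w_1e_1+w_2e_d)-|x_*|w_1.
\]
This function is convex and even in $w_2$. Replacing $x^\flat$ and $y^\flat$ by $|x^\flat|e_1$ and $|y^\flat|e_1$ can only increase $\xi(x,y)$. By Lemma~\ref{lem:height}, $\xi\le H$ on $K_0\times\Omega$ for some $H$ with $\ell^2\le H\lesssim\ell^2$. It follows that the restriction of $\bar\pi$ to $\B(0,8r)\times\R^2$ is concentrated on $\{y\in\partial_HU(x)\}$. Its first marginal is $1+\Gamma\mathbf 1_Q$, and so is its second marginal on $\B(0,7r)$. Theorem~\ref{thm:upper} supplies the remaining hypotheses of Lemma~\ref{lem:lewy}.

Our scales satisfy $\ell r^2/t^2=\ell^{1-24\eta}\le t$ and $R^4/r^3=t$. Lemma~\ref{lem:lewy} and \eqref{eq:drift} thus give a vector $\mathfrak p$ such that
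\[
\nabla U(w)-w=\mathfrak p+O(t)\quad\text{for }|w|\le R\ell^{3\eta},\qquad R\ell^{7\eta}\lesssim|\mathfrak p|\lesssim R.
\]
Since $T$ is the identity in this region, (iii) follows.

We have $a_0\ll t\ll b_0\ll|\mathfrak p|\ll r$. So \eqref{eq:flat} holds for $k=0$, and the disc $\B(\nabla U(0),\Gamma(a_0+b_0))$ lies in $\B(0,r)\setminus Q$. By Lemma~\ref{lem:flat}, \eqref{eq:flat} holds up to and including the first index $k$ with $\omega a_kb_k<H$. For this index, $k\ge1$ and $\theta^{k-1}\ge\ell^2$. Hence $\kappa^{k-1}\ge\ell^\eta$, and
\[
a_k\gtrsim R\ell^{11\eta},\qquad a_kb_k\lesssim\ell^2,\qquad b_k/a_k\lesssim\ell^{1-\alpha-22\eta}.
\]
The last inequality proves (ii), with the points $x_*\pm a_ke_1$.

By Lemma~\ref{lem:height} there is $y$ with $\xi(x_*,y)\gtrsim\ell^2$. The derivative of $\tau\mapsto\xi(x_*+\tau e_1,y)$ varies by at most $b_k$ on $[-a_k,a_k]$. In one of the two directions from $0$, this function therefore decreases at rate at most $b_k\lesssim\ell^2/a_k$. Hence $\diam\mathcal T_y\gtrsim a_k$.

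Finally, by the remark after \eqref{eq:drift}, Step~4 also applies with the two marginals exchanged. This gives a point $x$ within $O(R)$ of $x_*$ such that $\diam\mathcal S_x\gtrsim R\ell^{11\eta}$, which proves (i). \qed

\appendix
\section{A focusing conductivity}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:fields}]
By dilation it suffices to treat $\rr=1$. We use polar coordinates $(\varrho,\vartheta)$.

Let $\nu_0(\vartheta)=e^{n\cos2\vartheta}$. Let $\gamma^2$ be the first Dirichlet eigenvalue of
\[
-(\nu_0h')'=\gamma^2\nu_0h\qquad\text{on }(-\pi/2,\pi/2),
\]
and let $h>0$ be the eigenfunction, which is even. Testing with $\cos\vartheta$ shows that $\gamma\to0$ as $n\to\infty$, and we fix $n$ so that $0<\gamma\le\eta$. Odd reflection across $\pm\pi/2$ extends $h$ to a smooth periodic solution. With $k=\nu_0h'/\gamma$, a direct computation gives
\begin{equation}\label{eq:conj}
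\nu_0\nabla(\varrho^{\pm\gamma}h)=\pm\nabla^\perp(\varrho^{\pm\gamma}k).
\end{equation}

Let $\nu>0$ be smooth and even in both variables, with $\nu=1$ for $\varrho\le8$ and $\nu=\nu_0(\vartheta)$ for $\varrho\ge9$. By the Lax--Milgram theorem, the equation
\[
\operatorname{div}(\nu\nabla Z)=\partial_1\phi
\]
has a finite-energy solution on $\{x_1>0\}$ that vanishes on the boundary. Since $\partial_1\phi\le0$ there, the maximum principle gives $Z>0$. Its odd extension is a smooth solution on $\R^2$.

For $\varrho\ge9$, expand $Z$ in the Dirichlet eigenfunctions. Finite energy excludes the growing modes, and positivity of $Z$ makes the first coefficient $c_1$ positive. If $\gamma'>\gamma$ is the second exponent, then
\[
Z=c_1\varrho^{-\gamma}h+O(\varrho^{-\gamma'})\qquad(\varrho\to\infty).
\]
Interior estimates on dyadic annuli show that the $j$th derivatives of the remainder are $O(\varrho^{-\gamma'-j})$. The field $\nu\nabla Z-\phi e_1$ is divergence free, so it equals $\nabla^\perp Z^*$ for a smooth function $Z^*$. By \eqref{eq:conj}, we may choose the additive constant so that $Z^*=-c_1\varrho^{-\gamma}k+O(\varrho^{-\gamma'})$, again with derivative bounds.

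Choose smooth cutoffs $\R\to[0,1]$ as follows: $g_0=0$ below $9$ and $g_0=1$ above $10$; $g_1=1$ below $2$ and $g_1=0$ above $5/2$; $g_\beta=1$ below $1-2\beta$ and $g_\beta=0$ above $1-\beta$, with $|g_\beta'|\le2/\beta$. Put
\begin{align*}
Z_r&=c_1^{-1}r^{-\gamma}Z(\cdot/r)+g_0(\varrho/r)\varrho^\gamma h,& Z_0&=(\varrho^\gamma+\varrho^{-\gamma})h,\\
Z_r^*&=c_1^{-1}r^{-\gamma}Z^*(\cdot/r)+g_0(\varrho/r)\varrho^\gamma k,& Z_0^*&=(\varrho^\gamma-\varrho^{-\gamma})k.
\end{align*}
As $r\to0$, we have $Z_r\to Z_0$ and $Z_r^*\to Z_0^*$ in $C^2_{\rm loc}(\R^2\setminus\{0\})$. Define
\[
\zeta=g_1(\varrho)Z_r,\qquad\zeta^*=g_\beta(\varrho)Z_r^*,\qquad V=g_\beta(2-\varrho)\nabla\big(g_1(\varrho)Z_0\big),\qquad c_*=c_1^{-1}.
\]
Property (c) follows from the expansions above and from $|\nabla\nu|\le C/(1+\varrho)$.

The bound and the symmetry in (a) are immediate. Each circle in (a) crosses $\{\varrho=1\}$ transversally at two points that are mirror images in $\{x_1=0\}$. At these points $Z_0=2h$ takes opposite values, bounded away from zero. The circulation of $V$ is their difference up to $O(\beta)$, which proves (a).

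For (b) we consider three regions. On $\{\varrho\le1-2\beta\}$ we have $V=0$. By \eqref{eq:conj} and the definition of $Z^*$, $F_r$ vanishes there except on $\{9r\le\varrho\le10r\}$, where it is $O(r^{\gamma-1})$. This region contributes $O(r^{2\gamma})$ to $\|V-F_r\|_{L^2}^2$. On $\{\varrho\ge1+2\beta\}$, $V-F_r\to0$ uniformly. In the remaining annulus $|Z_0^*|\le C\beta$, because $Z_0^*$ vanishes on the unit circle. Hence $|V|+|F_r|\le C$ there for small $r$, and the annulus contributes at most $C\beta$.
\end{proof}

\end{document}
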